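# Estimating Spillovers from Panels with No Dates in Common

Claude

*Autonomous unpublished manuscript*

**Abstract**

A latent factor structure in the variables that generate spillovers imposes linear constraints on the spillover effects. These constraints involve only factor loadings. We ask whether they can be used when the outcomes and their sources are never observed on the same date, and show that they can. With $N$ sources, $M$ outcomes, $r$ latent factors, $s<r$ unknown links per outcome and $T$ periods in each panel, there are three thresholds. The constraints can be estimated once $T^{(r-s)/2}$ exceeds $N^s/M$, almost all links once it exceeds $N^s$, and all links once it exceeds $N^sM$. The effects are recovered up to one common scale, which is not identified. Matching lower bounds show that all three exponents are optimal.

Keywords: Factor analysis, Data combination, Network recovery

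JEL: C13, C23, C38

## 1 Introduction

A spillover arises when one unit's treatment moves another unit's outcome, as when a firm's R&D raises productivity elsewhere. Unknown links are usually learned from the way outcomes and treatments move together over time, see Manresa (2013), Lam and Souza (2020), and de Paula et al. (2019). This requires both to be recorded on the same dates. The requirement fails when they come from surveys run in different years, or when the two calendars cannot be matched.

Dong and Yao (n.d.) observe that if the treatments follow a factor model with loadings $A$, then the spillover effects $\beta$ satisfy $\psi=A'\beta$, where $\psi$ is the loading of the outcome. They add this constraint to a LASSO regression. The constraint carries no time index, and each of the two loadings belongs to a single panel. This suggests our question: *can spillovers be estimated from two panels that share no dates?* The obstacle is that each panel determines its loadings only up to its own invertible matrix. Dong and Yao remove this ambiguity by regressing the outcome on the factors estimated from the treatments, which needs common dates.

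We show that sparsity of the network removes the ambiguity instead. The two loading spaces identify the whole spillover matrix up to scale, even if the treatments are endogenous or measured with error. We also determine how long the panels must be. For $M=N$ and $T=N^\tau$, the critical values of $\tau$ are

$$\frac{2(s-1)}{r-s},\qquad \frac{2s}{r-s},\qquad \frac{2(s+1)}{r-s}$$

for estimating the constraints, almost all links, and all links, respectively. The first threshold is the main result. Between the first and the second, the constraints of every outcome can be estimated at nearly the root-$T$ rate, although no estimator finds a positive fraction of the links.

Two strands of work are closest. Two-sample instrumental variable methods, starting from Angrist and Krueger (1992), need no joint observations. Schur et al. (2026) cover sparse effects, following the paired-data analysis of Pfister and Peters (2022). These methods need an instrument observed in both samples, and we have none. Latent factors serve as instruments in Bai and Ng (2010), but within a single sample.

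The second strand matches two point clouds. In our terms, it assumes that the spillover matrix is a permutation and that the unknown matrix is orthogonal. Wang et al. (2022), building on Kunisky and Niles-Weed (2022), show that the noise must fall below $N^{-1/r}$ for almost exact matching and below $N^{-2/r}$ for exact matching. Even et al. (2024) compare counts of points in cones, and show that in fixed dimension the rotation can be estimated at any vanishing noise level. Here each point of one cloud is an unknown combination of several points of the other, so neither cloud is a copy of the other. For $s\ge2$, vanishing noise no longer suffices for alignment, and a new polynomial threshold appears.

Section 2 sets out the model and Section 3 the estimators. Section 4 gives the identification result and the upper and lower bounds. Section 5 evaluates the thresholds, and Section 6 concludes. Proofs are in the appendices.

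## 2 Spillovers and Constraints without Common Dates

Consider

$$y_t=Bx_t+\epsilon_t,\qquad x_t=Af_t+u_t, \tag{1}$$

where $y_t$ is an $M$-vector of outcomes, $x_t$ is an $N$-vector of sources, and $f_t$ is an $r$-vector of latent factors. Let $\beta_i'$ and $a_j'$ be the rows of $B$ and $A$. The links of outcome $i$ are $S_i=\mathrm{supp}(\beta_i)$. The reduced form is $y_t=\Psi f_t+e_t$, with $\Psi=BA$ and $e_t=Bu_t+\epsilon_t$. Its loadings obey the factor-induced constraints

$$\psi_i=A'\beta_i=\sum_{j\in S_i}\beta_{ij}a_j. \tag{2}$$

We observe $x_t$ only for $0\le t\le T$, and $y_t$ only for $T_0\le t\le T_0+T$, where $T_0\ge T+2$ need not be known. The matrices $A$ and $B$ are the same in both windows, but the law of the factors may differ. Multiplying $B$ by a constant and dividing $x_t$ in the second window by the same constant leaves the data unchanged. Hence $B$ can at best be recovered up to scale. One known nonzero effect would fix that scale.

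Let $\mathcal M(A)$ be the column space of $A$. The content of (2) that does not depend on a basis for the factors is

$$\Pi=BA(A'A)^{-1}A',$$

the action of $B$ on $\mathcal M(A)$. It gives the response of each outcome to each common movement in the sources. We assess an estimator of it by the scale-free loss

$$d(\hat\Pi,\Pi)=\min_{\alpha\in\mathbb R}\|\alpha\hat\Pi-\Pi\|_F/\|\Pi\|_F .$$

To see why separate panels are informative, suppose that $|S_i|<r$. Then (2) places $\psi_i$ in a proper subspace spanned by a few source loadings. A wrong choice of basis destroys nearly all such coincidences.

## 3 Estimation

Let $\hat a_j$ and $\hat\psi_i$ be loadings estimated from the separate panels, stacked as the rows of $\hat A$ and $\hat\Psi$. Let $\hat H$ be an $r\times r$ matrix that aligns them. Section 3.1 takes these as given, and Section 3.2 constructs them. Both $r$ and $s$ are treated as known.

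### 3.1 Sparse Estimation under the Aligned Constraints

We estimate $\Pi$ by $\hat\Pi=\hat\Psi\hat H'(\hat A'\hat A)^{-1}\hat A'$. With $\lambda=\exp\{(\log N)^{2/3}\}$, we let $\hat\beta_i$ solve

$$\min_{b:\,\|b\|_0\le s}\|b\|_0\quad\text{s.t.}\quad\|\hat H\hat\psi_i-\hat A'b\|\le\lambda T^{-1/2},\quad\|b\|\le\lambda, \tag{3}$$

and set $\hat\beta_i=0$ if (3) is infeasible. There is no least squares term, since no residual $y_{it}-b'x_t$ is observed.

### 3.2 Construction of Constraints

As in Lam et al. (2011), we use autocovariances to remove the noise. Since any basis will do, $r$ columns of each autocovariance matrix suffice. Let $z_t$ contain the first $r$ components of $x_t$. Let $\tilde z_t$ contain $r$ components of $y_t$, chosen once, uniformly at random. Define

$$\hat a_j=\frac1T\sum_{t=1}^Tz_{t-1}x_{jt},\qquad \hat\psi_i=\frac1T\sum_{t=T_0+1}^{T_0+T}\tilde z_{t-1}y_{it}. \tag{4}$$

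We choose $H$ by counting the tuples of one outcome and $k$ sources whose loadings are nearly linearly dependent. Let $\mathrm{vol}(v_0,\dots,v_k)$ be the square root of the Gram determinant, and let $v_{-l}$ be the list with $v_l$ deleted. Put $L=\exp(\sqrt{\log N})$ and $h=LT^{-1/2}$.

Let $K$ be a Lipschitz function on $[0,\infty)$ that equals one on $[0,1/2]$, vanishes on $[1,\infty)$, and satisfies

$$\int_0^1K(t)\,t^l\,dt=0,\qquad l=0,\dots,m, \tag{5}$$

for a fixed $m\ge r$. Let $\chi:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,1]$ and one on $[2,\infty)$. Define

$$\kappa(v_0,\dots,v_k)=K\Big(\frac{\mathrm{vol}(v_0,\dots,v_k)}h\Big)\prod_{l=0}^k\chi\big(L\,\mathrm{vol}^2(v_{-l})\big)\big\{1-\chi(\|v_l\|^2/L)\big\}. \tag{6}$$

The product trims long vectors and tuples with a nearly dependent subtuple. Write $\hat a_S=(\hat a_j)_{j\in S}$. For a small constant $\delta>0$, let $(\hat k,\hat H)$ solve

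$$\max_{1\le k\le s,\ \|H\|\le L,\ \|H^{-1}\|\le L}\ N^{-k\delta}\sum_{i=1}^M\sum_{|S|=k}\kappa(H\hat\psi_i,\hat a_S). \tag{7}$$

The intuition is as follows. At the correct $H$, true links contribute about $M$ to the sum. Accidental coincidences number about $MN^kh^{r-k}$, which can be far larger. Condition (5), the higher-order kernel device of density estimation, cancels their mean without knowledge of the distribution of the loadings. Only a fluctuation of order $(MN^kh^{r-k})^{1/2}$ remains. The weight $N^{-k\delta}$ guards against matrices that attach one extra, spurious source to every outcome.

## 4 Theoretical Results

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\ell=\log N$. The positive constants $C$ and $c$ may change from line to line, and w.p.a.1 means with probability approaching one.

We begin with identification in a finite network. Let $\mathcal C$ be the set of $M\times N$ matrices with between $1$ and $r-1$ nonzero entries in each row and at most $M/(4r^3)$ in each column.

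**Theorem 1** *Fix $B\in\mathcal C$. For Lebesgue almost every $A$, the only $\tilde B\in\mathcal C$ with $\mathcal M(\tilde BA)=\mathcal M(BA)$ are the nonzero multiples of $B$.*

Restrictions of both kinds are needed. If $r$ links are allowed, any $r$ sources can reproduce $\psi_i$. If source $j$ enters every row, adding a small vector $BAv$ to column $j$ changes neither the support of $B$ nor $\mathcal M(BA)$.

For estimation we impose the following, where $C_0$ is a fixed constant.

**Assumption 1**

(i) *The process $(f_t,u_t,\epsilon_t)$ is independent of $A$, and is adapted to a filtration for which $(u_t,\epsilon_t)$ is a martingale difference sequence.*

(ii) *Each of its scalar components $Z$ satisfies $E\exp(Z^2/C_0)\le2$.*

(iii) *In each window, $\|(T^{-1}\sum_tf_{t-1}f_t')^{-1}\|=O_p(1)$.*

Assumption 1 does not require stationarity. It allows arbitrary contemporaneous dependence within and between $u_t$ and $\epsilon_t$, so it covers endogeneity and measurement error that are serially unpredictable.

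**Assumption 2**

(i) *The $a_j$ are independent with smooth densities. Each density and each of its partial derivatives is bounded in absolute value by a multiple of $e^{-\|a\|/C_0}$, the multiple depending only on the order of the derivative.*

(ii) *$B$ is nonrandom, has no zero row, and has at most $\ell$ nonzero entries in each row and column. Their absolute values lie in $[1/C_0,C_0]$. The set $\mathcal I=\{i:|S_i|\le s\}$ has at least $M/C_0$ elements.*

(iii) *The integers $1\le s<r$ are fixed, $M\le N$, $M=N^{\mu+o(1)}$ and $T=N^{\tau+o(1)}$, with $0<\mu\le1$ and $\tau>0$.*

Assumption 2 (i) makes the factors strong. The densities are unknown and may differ across sources. Under Assumption 2 (ii), only a fraction of the outcomes need have fewer links than there are factors, and we need not know which.

**Lemma 1** *Under Assumptions 1 and 2,*

$$\hat a_j=Q_xa_j+D_x\xi_j,\qquad\hat\psi_i=Q_y\psi_i+D_y\zeta_i,$$

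*where the $2r$-vectors $\xi_j,\zeta_i$ are jointly independent of $A$. W.p.a.1, the norms of $Q_x^{\pm1},Q_y^{\pm1},D_x,D_y$ and all $a_j$ are at most $\ell^C$, and those of all $\xi_j,\zeta_i$ are at most $\ell^CT^{-1/2}$.*

Define

$$\tau_1=\frac{2(s-\mu)}{r-s},\qquad\tau_2=\frac{2s}{r-s},\qquad\tau_3=\frac{2(s+\mu)}{r-s}. \tag{8}$$

**Theorem 2** *Let Assumptions 1 and 2 hold with $\tau>\tau_1$, and put $\gamma=\min\{\mu,(r-s)(\tau-\tau_1)/2\}$. Let $0<\delta\le\gamma/(2s)$, and let $m$ be a sufficiently large constant. There is a random scalar $\alpha$ such that, w.p.a.1, $|\alpha|^{\pm1}\le N^{o(1)}$,*

$$\max_{i\le M}\|\hat H\hat\psi_i-\alpha\hat A'\beta_i\|\le N^{o(1)}T^{-1/2},\qquad\text{and}\qquad d(\hat\Pi,\Pi)\le N^{o(1)}T^{-1/2}.$$

Up to the factor $N^{o(1)}$, this is the rate that Dong and Yao give for strong factors with common dates. It holds for all outcomes, including those with $r$ or more links.

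**Theorem 3** *Let the conditions of Theorem 2 hold.*

(i) *If $\tau>\tau_2$, then $\mathrm{supp}(\hat\beta_i)=S_i$ and $\|\hat\beta_i/\alpha-\beta_i\|\le N^{o(1)}T^{-1/2}$ for all but $o_p(M)$ of the $i\in\mathcal I$.*

(ii) *If $\tau>\tau_3$, then w.p.a.1 $\mathrm{supp}(\hat\beta_i)=S_i$ for all $i\in\mathcal I$, and $\max_{i\in\mathcal I}\|\hat\beta_i/\alpha-\beta_i\|=o_p(1)$.*

For the lower bounds we use the following *benchmark design*, whose random ingredients are mutually independent.

- The loadings $a_j$ are $N(0,I_r)$.
- There are $s$ disjoint blocks of $n=\lfloor N/s\rfloor$ sources. Each outcome draws one source uniformly from each block, with effects uniform on $[1,2]$.
- The vectors $\omega_t$, $u_t$ and $e_t$ are standard normal, $f_t=\omega_t+\omega_{t-1}$, and $\epsilon_t=e_t-Bu_t$. Thus $u_t$ is classical measurement error.

The column degrees of $B$ are binomial with bounded mean. So w.p.a.1 the drawn $B$ is one for which Assumptions 1 and 2 hold, with every outcome in $\mathcal I$.

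**Theorem 4** *In the benchmark design, under Assumption 2 (iii), the following hold for all estimators.*

(i) *If $\tau<\tau_1$, there is a constant $\rho>0$ such that $\limsup P\{d(\hat\Pi,\Pi)\le\rho\}\le1/2$.*

(ii) *If $\tau<\tau_2$ and $|\hat S_i|\le s$, then $M^{-1}\sum_iE|\hat S_i\cap S_i|\to0$.*

(iii) *If $\tau<\tau_3$, then $P(\hat S_i=S_i\text{ for all }i)\to0$.*

*Parts (ii) and (iii) remain true if the windows coincide and both $A$ and $f_t$ are observed.*

All three exponents in (8) are therefore optimal under Assumptions 1 and 2. Under these assumptions, common dates would not lower the exponents for link recovery. Common dates do help if $\epsilon_t$ is known to be exogenous, since regression can then use the variation in $u_t$.

## 5 Numerical Results

Table 1 evaluates (8) for $M=N$. The entries are values of the formulas, and no simulation is involved.

Table 1: Critical values of $\log T/\log N$.

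| $(r,s)$ | Constraints, $\tau_1$ | Almost all links, $\tau_2$ | All links, $\tau_3$ |
|---|---|---|---|
| $(3,2)$ | 2 | 4 | 6 |
| $(5,2)$ | 2/3 | 4/3 | 2 |
| $(8,2)$ | 1/3 | 2/3 | 1 |
| $(8,3)$ | 4/5 | 6/5 | 8/5 |
| $(12,3)$ | 4/9 | 2/3 | 8/9 |

The three exponents fall below one, so that short panels suffice, when $r>3s-2$, $r>3s$ and $r>3s+2$, respectively.

## 6 Conclusions

Factor-induced constraints identify a sparse spillover network up to scale without any joint observation of outcomes and sources. The constraints become estimable at a strictly smaller sample size than the links, and we have found the optimal exponent for each task. The results concern strong factors and fixed $r$ and $s$, and they leave the critical cases in (8) open. A polynomial grid suffices for (7), so the estimator runs in polynomial time, but the degree of the polynomial is large. A practical algorithm remains to be found.

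## References

Angrist, J. D. and A. B. Krueger (1992). The effect of age at school entry on educational attainment: an application of instrumental variables with moments from two samples. *Journal of the American Statistical Association 87*, 328–336.

Bai, J. and S. Ng (2010). Instrumental variable estimation in a data rich environment. *Econometric Theory 26*, 1577–1606.

de Paula, A., I. Rasul, and P. Souza (2019). Identifying network ties from panel data: theory and an application to tax competition. arXiv:1910.07452.

Dong, H. and Q. Yao (n.d.). Estimating spillovers under factor-induced constraints. Manuscript.

Even, M., L. Ganassali, J. Maier, and L. Massoulié (2024). Aligning embeddings and geometric random graphs: informational results and computational approaches for the Procrustes-Wasserstein problem. arXiv:2405.14532.

Kunisky, D. and J. Niles-Weed (2022). Strong recovery of geometric planted matchings. In *ACM-SIAM Symposium on Discrete Algorithms*.

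Lam, C. and P. Souza (2020). Estimation and selection of spatial weight matrix in a spatial lag model. *Journal of Business & Economic Statistics 38*, 693–710.

Lam, C., Q. Yao, and N. Bathia (2011). Estimation of latent factors for high-dimensional time series. *Biometrika 98*, 901–918.

Manresa, E. (2013). Estimating the structure of social interactions using panel data. Manuscript, CEMFI.

Pfister, N. and J. Peters (2022). Identifiability of sparse causal effects using instrumental variables. In *Uncertainty in Artificial Intelligence*.

Schur, F., N. Pfister, P. Ding, S. Mukherjee, and J. Peters (2026). Many experiments, few repetitions, unpaired data, and sparse effects: is causal inference possible? arXiv:2601.15254.

Wang, H., Y. Wu, J. Xu, and I. Yolou (2022). Random graph matching in geometric models: the case of complete graphs. arXiv:2202.10662.

## Appendix A Proofs of Main Results

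For every fixed $C$ and large $N$, we have $\ell^C\le L$ and $L^C\le\lambda=N^{o(1)}$. By Assumption 2 (i), the orthogonal projections of $a_j$ have uniformly bounded densities. Hence, for every affine subspace $V$ of dimension at most $k<r$,

$$P\{\mathrm{dist}(a_j,V)\le t\}\le Ct^{r-k}. \tag{A.1}$$

**Proof of Theorem 1:** There are finitely many support patterns, so fix the supports $\tilde S_i$ of $\tilde B$. For a set $I$ of outcomes, define the linear space

$$\mathcal H_I=\{R\in\mathbb R^{r\times r}:R\psi_i\in\mathrm{span}(a_{\tilde S_i})\text{ for all }i\in I\}.$$

It depends only on the loadings indexed by $U_I=\bigcup_{i\in I}(S_i\cup\tilde S_i)$.

Fix $I$ with $|I|\le r^2$. Then $|U_I|<2r^3$, so the column bounds provide an outcome $i$ with $S_i\cup\tilde S_i$ disjoint from $U_I$. Fix the loadings in $U_I$. If $\mathcal H_I$ contains a nonscalar matrix, fix one such $R$. By Lemma 2, $R\psi_i\notin\mathrm{span}(a_{\tilde S_i})$ for almost all values of the other loadings. By Fubini's theorem, for almost every $A$ and all such $I$, either $\mathcal H_I$ contains only scalar matrices or it is strictly larger than $\mathcal H=\mathcal H_{\{1,\dots,M\}}$.

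By counting dimensions, $\mathcal H=\mathcal H_I$ for some $I$ with $|I|\le r^2$. So $\mathcal H$ contains only scalar matrices.

If $\mathcal M(\tilde BA)=\mathcal M(BA)$, then $\tilde BA=BAR'$ for some $R\in\mathcal H$. Hence $A'\tilde\beta_i=\alpha\psi_i$ for one scalar $\alpha$ and all $i$. For almost every $A$, any $r$ rows are linearly independent, so $\alpha\ne0$. Lemma 2 with $R=I_r$ gives $S_i\subseteq\tilde S_i$, and linear independence gives $\tilde\beta_i=\alpha\beta_i$. ■

**Proof of Theorem 2:** Condition on values of the $\xi_j$ and $\zeta_i$ that satisfy the bounds of Lemma 1. This does not change the law of $A$. Let $\Theta$ be the set of $\vartheta=(Q_1,D_1,Q_2,D_2)$ for which $Q_1^{\pm1},Q_2^{\pm1},D_1,D_2$ have norm at most $L^2$. For nonrandom $\vartheta\in\Theta$, put

$$\kappa_{i,S}(\vartheta)=\kappa\big(Q_2\psi_i+D_2\zeta_i,\ (Q_1a_j+D_1\xi_j)_{j\in S}\big),$$

$$\Gamma_k(\vartheta)=\sum_i\sum_{|S|=k}\kappa_{i,S}(\vartheta),\qquad\bar\Gamma_k(\vartheta)=\sum_{i:|S_i|=k}E\kappa_{i,S_i}(\vartheta).$$

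Let $M_k$ be the number of outcomes with exactly $k$ links. The objective in (7) is $N^{-k\delta}\Gamma_k$ evaluated at $(Q_x,D_x,HQ_y,HD_y)$, which w.p.a.1 lies in $\Theta$ for all admissible $H$. This point depends on $A$, but Lemmas 4 and 5 are uniform in $\vartheta$.

*Step 1: Alignment.* Let $M^*=\max_{k\le s}N^{-k\delta}M_k$. Then $M^*\ge MN^{-s\delta}/(sC_0)\ge cMN^{-\gamma/2}$. By Lemma 4, w.p.a.1,

$$\max_{k\le s}\sup_\Theta N^{-k\delta}|\Gamma_k-\bar\Gamma_k|\le N^{-\delta/2}\big(MN^{-\gamma/2}+sM^*\big)=o(M^*).$$

The matrix $H=Q_xQ_y^{-1}$ is admissible. By Lemma 5 (i), the maximum in (7) is therefore at least $(1-o(1))M^*$. By Lemma 5 (ii), the objective is $o(M^*)$ whenever $Q_x^{-1}HQ_y$ is at distance at least $L^{C_1}h$ from the scalar matrices. So $R=Q_x^{-1}\hat HQ_y$ satisfies $\|R-\alpha I_r\|\le L^{C_1}h$ for some $\alpha$. Since $\|R^{\pm1}\|\le L^2$, we have $|\alpha|^{\pm1}\le L^3$.

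*Step 2: The constraints.* We have

$$\hat H\hat\psi_i-\alpha Q_x\psi_i=Q_x(R-\alpha I_r)\psi_i+\hat HD_y\zeta_i,\qquad\hat A'\beta_i-Q_x\psi_i=D_x\sum_j\beta_{ij}\xi_j.$$

By Lemma 1 both vectors have norm at most $L^CT^{-1/2}$. Hence

$$\max_i\|\hat H\hat\psi_i-\alpha\hat A'\beta_i\|\le L^CT^{-1/2}. \tag{A.2}$$

*Step 3: The matrix $\Pi$.* By (A.1) and the law of large numbers, the singular values of $A$ are of order $\sqrt N$ w.p.a.1. Write $A^+=(A'A)^{-1}A'$. Since $\|\hat A-AQ_x'\|\le\ell^C\sqrt{N/T}$, we get $\|\hat A^+-(AQ_x')^+\|\le\ell^C/\sqrt{NT}$. Step 2 gives $\|\hat\Psi\hat H'-\alpha\Psi Q_x'\|_F\le L^C\sqrt{M/T}$. As $\Psi Q_x'(AQ_x')^+=\Pi$,

$$\|\hat\Pi/\alpha-\Pi\|_F\le L^C\sqrt{M/(NT)}.$$

By (A.1) and Markov's inequality, w.p.a.1 at least half of the $\psi_i$ have norm above $1/\ell$. So $\|\Pi\|_F\ge\|\Psi\|_F/\|A\|\ge c\ell^{-1}\sqrt{M/N}$, which completes the proof. ■

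**Proof of Theorem 3:** Work on the event on which (A.2) and the bounds of Lemma 1 hold, and let $i\in\mathcal I$. The vector $\alpha\beta_i$ is feasible in (3). So $S=\mathrm{supp}(\hat\beta_i)$ has at most $|S_i|$ elements, and $\|\hat A'(\hat\beta_i-\alpha\beta_i)\|\le2\lambda T^{-1/2}$. Lemma 1 and $\|\hat\beta_i\|\le\lambda$ then give

$$\|A'(\hat\beta_i/\alpha-\beta_i)\|\le\lambda^2T^{-1/2}. \tag{A.3}$$

If $S\ne S_i$, there is some $j\in S_i\setminus S$. By (A.3), $a_j$ is within $C_0\lambda^2T^{-1/2}$ of an affine subspace of dimension at most $s$, determined by $S$ and the other loadings. By (A.1), the probability that this occurs for some $S$ and $j$ is at most $N^{s-\tau(r-s)/2+o(1)}$. This is $o(1)$ if $\tau>\tau_2$ and $o(1/M)$ if $\tau>\tau_3$, which proves both claims about supports.

If $S=S_i$, then (A.3) gives $\|\hat\beta_i/\alpha-\beta_i\|\le\lambda^2T^{-1/2}/\sigma_i$, where $\sigma_i$ is the smallest singular value of $a_{S_i}$. By (A.1), $P(\sigma_i\le t)\le Ct^{r-s+1}$. Take $t=1/\ell$ for (i). For (ii), take $t=(M\ell)^{-1/(r-s+1)}$ and use $\tau/2>\mu/(r-s+1)$. ■

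**Proof of Theorem 4:**

*Step 1: Reduction.* Let $F$ be the matrix of factors in the outcome window, with rows $f_t'$. For (ii) and (iii), reveal $A$ and all factors. The source panel is then uninformative, whether or not the windows coincide. The least squares coefficients of the outcomes on $F$ are sufficient, and given $B$ they are independent $N(\psi_i,(F'F)^{-1})$. Since $\|F'F\|\le3T$ w.p.a.1, they can be generated by adding noise to

$$Y_i=\psi_i+\eta Z_i,\qquad Z_i\sim N(0,I_r),\qquad\eta^2=1/(3T).$$

It therefore suffices to consider randomized estimators based on $(A,Y_1,\dots,Y_M)$.

For (i), $F$ is independent of the source panel and has a rotation-invariant law. So we may write $F=\tilde FG$, where $G$ is a Haar orthogonal matrix independent of $\tilde F$. Revealing $A$ and $\tilde F$ gives the same reduction with $Y_i=G\psi_i+\eta Z_i$.

Let $J=(j_1,\dots,j_s)$ range over the tuples with one source from each block. Let $p_J$ be the density, given $A$, of $\sum_kw_ka_{j_k}+\eta Z$, with $w$ uniform on $[1,2]^s$. Put $p_A=n^{-s}\sum_Jp_J$ and $\bar p=Ep_J$. The density $\bar p$ is rotation invariant.

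Let $\mathcal D=\{y:\|y\|\le\ell\}$, which w.p.a.1 contains every $Y_i$. For tuples $J,J'$ sharing exactly $k$ entries, put $c_k=\int_{\mathcal D}E[p_Jp_{J'}]/\bar p$. By Lemma 6,

$$\Delta:=\sum_{k=1}^sn^{-k}(c_k+1)\le C/N+N^{-s+\tau(r-s)/2+o(1)}. \tag{A.4}$$

*Step 2: Part (i).* Replace each $Y_i\notin\mathcal D$ by one fixed symbol. W.p.a.1 this changes nothing, and the new atom adds at most one to each $c_k$. The fraction of pairs $(J,J')$ sharing exactly $k$ entries is at most $Cn^{-k}$, and disjoint tuples give independent densities. So for the censored laws, $E\chi^2(p_A\|\bar p)\le C\Delta$, which is $O(1/M)$ when $\tau<\tau_1$.

Given $(A,G)$, the $Y_i$ are i.i.d. with law $p_A$ rotated by $G$. By invariance of $\bar p$, the mutual information between $G$ and the censored data is at most

$$M\,E\,\mathrm{KL}(p_A\|\bar p)\le M\,E\chi^2(p_A\|\bar p)\le C.$$

Let $Y$ have rows $Y_i'$ and put $\hat G=Y'\hat\Pi A$. By Chebyshev's inequality, $A'A/N\to I_r$ and $\Psi'\Psi/M\to(7s/3)I_r$ in probability. Hence $Y'\Pi A/M=Y'\Psi/M=(7s/3)G+o_p(1)$, and $\|Y\|\,\|\Pi\|_F\|A\|\le CM$ w.p.a.1. Outside an event of vanishing probability, $d(\hat\Pi,\Pi)\le\rho$ therefore places $G$ within $C\rho$ of the line spanned by $\hat G$.

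Let $\pi(\rho)$ be the supremum over lines of the Haar measure of such a neighbourhood. Since $r\ge2$, $\pi(\rho)\to0$ as $\rho\to0$. Fano's inequality gives

$$P\{d(\hat\Pi,\Pi)\le\rho\}\le\frac{C+\log2}{\log(1/\pi(\rho))}+o(1),$$

and a small $\rho$ proves (i).

*Step 3: Part (ii).* Fix an outcome and a block. Given $A$, the other outcomes carry no information on its links. Let $p_{(j)}$ be the average of $p_J$ over the tuples that use source $j$ in this block. By the Cauchy–Schwarz inequality, any guess of that source is correct with probability at most

$$o(1)+\frac1nE\int_{\mathcal D}\max_jp_{(j)}\le o(1)+\frac1n\Big(\sum_j\int_{\mathcal D}\frac{Ep_{(j)}^2}{\bar p}\Big)^{1/2}\le o(1)+C\sqrt\Delta.$$

If $\tau<\tau_2$, then $\Delta\to0$ by (A.4). Summing over the $s$ blocks and at most $s$ guesses proves (ii).

*Step 4: Part (iii).* Put $\pi_0=n^s\eta^{r-s}$. If $\tau<\tau_3$, then $M\pi_0\ge N^c$. Reducing $\eta$ only adds information, so we may also assume $\pi_0\to0$.

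Split each block into two halves, and let $\mathcal J_1$ and $\mathcal J_2$ be the tuples drawn entirely from the first and second halves. Call $J\in\mathcal J_2$ regular if each $a_{j_k}$ is within $1/(2s)$ of the $k$th standard basis vector. W.p.a.1 there are at least $cn^s$ regular tuples. For regular $J$, let $\mathcal T_J$ be the $\eta$-neighbourhood of $\{\sum_kw_ka_{j_k}:w\in[1,2]^s\}$. Otherwise let $\mathcal T_J$ be empty.

For regular $J$, the singular values of $a_J$ lie in $[1/2,3/2]$. So $\mathcal T_J$ has volume of order $\eta^{r-s}$, it lies in $\{1/4\le\|y\|\le C\}$, and $p_J\ge c\eta^{-(r-s)}$ on it.

If $J'\ne J$, pick $j\in J'\setminus J$. The event $y\in\mathcal T_{J'}$ forces $a_j$ within $\eta$ of $\mathrm{span}(y,a_{J'\setminus j})$. By (A.1), the expected volume of $\mathcal T_J\cap\mathcal T_{J'}$ is at most $C\eta^{2(r-s)}$. The sum over pairs is $O(\pi_0^2)=o(\pi_0)$. By the Bonferroni and Markov inequalities, $\mathcal U=\bigcup_J\mathcal T_J$ satisfies $\int_{\mathcal U}\bar p\ge c\pi_0$ w.p.a.1.

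Column degrees are at most $\ell$ w.p.a.1, so a greedy choice yields $M/\ell^2$ outcomes whose true tuples $J_i$ are disjoint and lie in $\mathcal J_1$. Given the tuples and the loadings in the second halves, their pairs $(a_{J_i},Y_i)$ are i.i.d., with $Y_i\sim\bar p$. By Lemma 6 (ii), for $y\in\mathcal U$,

$$E[p_{J_i}(Y_i)\mid Y_i=y]=E[p_J(y)^2]/\bar p(y)\le C\eta^{-(r-s)}.$$

So, independently and with probability at least $c\pi_0$, each of these outcomes has $Y_i\in\mathcal U$ and $p_{J_i}(Y_i)\le2C\eta^{-(r-s)}$. Such an outcome has a rival tuple $J\ne J_i$ with $p_J(Y_i)\ge c\,p_{J_i}(Y_i)$.

The number $W$ of outcomes with a rival thus tends to infinity in probability. The posterior factorizes over outcomes, so it gives the true links mass at most $(1+c)^{-W}=o_p(1)$. For any $t>0$, an estimator is correct with probability at most $t$ plus the probability that this mass exceeds $t$. This proves (iii). ■

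## Appendix B Proofs of Lemmas

**Proof of Lemma 1:** We treat the outcomes, the sources being the simpler case. Let $\Psi_0$ and $e_{0t}$ be the selected rows of $\Psi$ and $e_t$. Then $\tilde z_t=D_yg_t$, where $D_y=(\Psi_0,I_r)$ and $g_t=(f_t',e_{0t}')'$. The decomposition holds with

$$Q_y=T^{-1}\sum_t\tilde z_{t-1}f_t',\qquad\zeta_i=T^{-1}\sum_tg_{t-1}e_{it},$$

and $\zeta_i$ does not involve $A$. Its summands are martingale differences with $L_q$ norm at most $Cq\ell^2$. By Burkholder's inequality, $\zeta_i$ has $L_q$ norm at most $Cq^2\ell^2T^{-1/2}$. Markov's inequality with $q=3\ell$ gives the uniform bound. The bounds on $a_j$, $D_y$ and $Q_y$ follow from the tail conditions.

For the inverse, write $Q_y=(\Psi_0+R)\,T^{-1}\sum_tf_{t-1}f_t'$, where $R$ is independent of $A$. The selected outcomes have disjoint supports with probability $1-O(\ell^2/M)$. In that case the rows of $\Psi_0+R$ are independent given $R$ and the selection. By (A.1), each is within $t$ of the span of the others with probability $O(t)$. Hence $(\Psi_0+R)^{-1}=O_p(1)$, and Assumption 1 (iii) completes the proof. ■

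**Lemma 2** *Let $\beta_i\ne0$ and $|S|<r$. Suppose that $R$ is nonscalar, or that $R\ne0$ and $S_i\not\subseteq S$. Then $\mathrm{vol}^2(R\psi_i,a_S)$ is a nonzero polynomial in $A$.*

**Proof of Lemma 2:** If $S_i\not\subseteq S$, choose linearly independent $a_S$ whose span does not contain the range of $R$. A loading in $S_i\setminus S$ can then give $\psi_i$ any value, so the volume can be made positive.

If $S_i\subseteq S$, choose $v\ne0$ that is not an eigenvector of $R$. Choose an $|S|$-dimensional subspace that contains $v$ but not $Rv$, and a basis $a_S$ of it with $\sum_j\beta_{ij}a_j=v$. Again the volume is positive. ■

**Lemma 3** *Let $k\le s$. Suppose that one argument of $\kappa(v_0,\dots,v_k)$ is $Qa_j+g$, where $\|Q^{\pm1}\|\le L^3$, and that $Q$, $g$ and the other arguments are fixed. Then, uniformly, $E|\kappa|\le L^Ch^{r-k}$ and $|E\kappa|\le L^Ch^m$, where $C$ may depend on $m$.*

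**Proof of Lemma 3:** Let $V$ be the volume of the fixed arguments. The kernel vanishes unless $V\ge L^{-1/2}$ and all arguments have norm at most $\sqrt{2L}$. Let $x\in\mathbb R^{r-k}$ be the component of the random argument orthogonal to the fixed ones. The full volume is $V\|x\|$, so

$$E\kappa=\int K(V\|x\|/h)\,\varphi(x)\,dx.$$

Here $\varphi$ is the density of the random argument times the product in (6), integrated over the parallel component. That product is a smooth function of quadratic polynomials with coefficients at most $L^C$, and it is supported in a ball of radius $\sqrt{2L}$. Hence $\varphi$ and its derivatives up to order $m$ are bounded by $L^C$. This gives the first bound.

Expand $\varphi$ at zero to degree $m-(r-k)$. In polar coordinates, each monomial integrates to zero by (5). The remainder contributes at most $L^C(h/V)^{m+1}$. ■

**Lemma 4** *In the setting of the proof of Theorem 2, w.p.a.1, for all $k\le s$,*

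$$\sup_\Theta|\Gamma_k-\bar\Gamma_k|\le N^{\delta/2}\Big(MN^{-\gamma/2}+\sum_{k'<k}M_{k'}\Big).$$

**Proof of Lemma 4:** We adapt the moment method for degenerate U-statistics. Fix $\vartheta$, $k$ and a positive integer $q$. Let $\theta=L^Ch^{r-k}\le1$ be the first bound of Lemma 3. The definition of $\gamma$ gives $N^k\theta\le N^{\mu-\gamma+o(1)}$, so for large $N$

$$M+MN^k\theta\le M^2N^{-\gamma+o(1)},\qquad N^{k-1}\theta\le1. \tag{B.1}$$

We split the pairs $(i,S)$ into three classes and bound the $L_{2q}$ norm of each sum.

*(a) Pairs with $S\not\supseteq S_i$.* Expand the $2q$th moment into sequences of $2q$ pairs. Give each pair $k+1$ *slots*: the outcome slot $S_i$ and the $k$ singletons in $S$. Join two slots of the sequence if they intersect, and consider the connected components. There are boundedly many partitions of the slots into components.

If a component meets a pair, it contains an index $j$ that lies in exactly one slot of that pair. Indeed, if it contains the pair's outcome slot, take $j\in S_i\setminus S$. Otherwise it contains one of the pair's singletons $\{j\}$, and then $j\notin S_i$. In both cases $a_j$ enters exactly one argument of $\kappa_{i,S}$, and it enters no pair that the component does not meet.

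Suppose that some component meets only one pair. Integrating over this $a_j$ first, Lemma 3 bounds the expected product in absolute value by $L^Ch^m$. There are at most $N^{2q(s+1)}$ sequences, so these terms sum to at most one if $m$ is large enough given $q$.

In every other sequence, each component has at least two slots. Let $n_1$ components contain an outcome slot, and let $n_2$ contain none. Then $n_1+n_2\le q(k+1)$ and $n_2\le qk$. Since $M\le N$,

$$M^{n_1}N^{n_2}\le M^{q(k+1)}(N/M)^{n_2}\le(MN^k)^q. \tag{B.2}$$

For a given partition there are at most $\ell^CM^{n_1}N^{n_2}$ sequences. To see this, fill one slot in each component, taking an outcome slot if there is one. Each further slot intersects one already filled, and so has $O(\ell^2)$ choices by the degree bounds.

Call a pair *opening* if some component meets it but meets no earlier pair, and let $n_3$ be the number of opening pairs. An opening pair starts at most one component containing its outcome slot and at most $k$ others. So

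$$M^{n_1}N^{n_2}\le(MN^k)^{n_3}. \tag{B.3}$$

An opening pair also has a loading that enters exactly one of its arguments and no earlier pair. Removing the factors from last to first, Lemma 3 gives $E\prod|\kappa_{i,S}|\le C\theta^{n_3}$. By (B.2) and (B.3), the partition contributes at most

$$\ell^C(MN^k)^{\min(q,n_3)}\theta^{n_3}\le\ell^C(1+MN^k\theta)^q.$$

By (B.1), the sum over class (a) has $L_{2q}$ norm at most $MN^{-\gamma/2+o(1)}$.

*(b) Pairs with $S\supsetneq S_i$.* Fix $i$ and condition on $a_{S_i}$. Repeat the argument in (a), using only the singletons in $S\setminus S_i$ as slots. Each pair has at most $k-1$ of them, so the $2q$th moment of the sum over $S$ is at most $C(1+N^{k-1}\theta)^q\le C$. By Minkowski's inequality, class (b) has norm at most $C\sum_{k'<k}M_{k'}$.

*(c) Pairs with $S=S_i$.* This sum has mean $\bar\Gamma_k$. After centring, a product of $2q$ terms has mean zero unless each support meets another. Such sequences have at most $q$ components, so there are at most $\ell^CM^q$ of them. The centred sum has norm at most $\ell^C\sqrt M\le MN^{-\gamma/2+o(1)}$.

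By Markov's inequality, $|\Gamma_k-\bar\Gamma_k|$ exceeds half the claimed bound at a given $\vartheta$ with probability at most $N^{-q\delta+o(1)}$. The kernel is Lipschitz with constant $L^C/h$. So when $\max_j\|a_j\|\le\ell^C$, both $\Gamma_k$ and $\bar\Gamma_k$ are Lipschitz in $\vartheta$ with a constant polynomial in $N$. It therefore suffices to control a net of $N^{C'}$ points of $\Theta$, where $C'$ depends on neither $q$ nor $m$. Choose $q>C'/\delta$, and then $m$. ■

**Lemma 5** *In the same setting, the following hold uniformly in $\vartheta\in\Theta$.*

(i) *If $Q_1=Q_2$ and $Q_1^{\pm1},D_1,D_2$ have norm at most $\ell^C$, then $\bar\Gamma_k=(1+o(1))M_k$.*

(ii) *There is a constant $C_1$ such that $|\bar\Gamma_k|\le o(1)M_k$ whenever $\min_\alpha\|Q_1^{-1}Q_2-\alpha I_r\|\ge L^{C_1}h$.*

**Proof of Lemma 5:** Fix $i$ with $|S_i|=k$.

For (i), with probability $1-o(1)$ the loadings in $S_i$ have norm at most $\ell$ and $\mathrm{vol}(a_{S_i})\ge1/\ell$. Without the errors $\xi_j$ and $\zeta_i$, the $k+1$ arguments of $\kappa_{i,S_i}$ are then linearly dependent and have norm at most $\ell^C$. Any $k$ of them have volume at least $\ell^{-C}$, because $\mathrm{vol}(\psi_i,a_{S_i\setminus j})=|\beta_{ij}|\,\mathrm{vol}(a_{S_i})$. The errors change each volume by at most $\ell^CT^{-1/2}\le h/2$. Hence $\kappa_{i,S_i}=1$ on this event. Since $\kappa$ is bounded, (i) follows.

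For (ii), put $R=Q_1^{-1}Q_2$. If $\kappa_{i,S_i}\ne0$, the arguments have norm at most $\sqrt{2L}$ and volume at most $h$. Removing the errors and applying $Q_1^{-1}$ gives $\mathrm{vol}(R\psi_i,a_{S_i})\le L^{C_1-1}h$ for some constant $C_1$. Write $R=\alpha I_r+tR_0$, where $R_0$ has trace zero and norm one, so that $t\ge L^{C_1}h$. As $\psi_i\in\mathrm{span}(a_{S_i})$, we obtain $\mathrm{vol}(R_0\psi_i,a_{S_i})\le1/L$.

It remains to show that this event has uniformly vanishing probability. The matrix $R_0$ and the nonzero entries of $\beta_i$ range over a compact set. Within a fixed closed ball, the Lebesgue measure of the event is upper semicontinuous in these parameters. By Lemma 2 it decreases to zero as $L\to\infty$, and by Dini's theorem it does so uniformly. The densities of the loadings are uniformly bounded and tight, which completes the proof. ■

**Lemma 6** *In the setting of the proof of Theorem 4:*

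(i) *If $J$ and $J'$ share $k<s$ entries, then $\int E[p_Jp_{J'}]/\bar p\le C$.*

(ii) *$E[p_J(y)^2]\le C\eta^{-(r-s)}\bar p(y)/\|y\|$ for all $y\ne0$.*

**Proof of Lemma 6:** For (i), let $\tilde p$ be the expectation of $p_J$ given the shared loadings. Then $E[p_Jp_{J'}]=E\tilde p^2$. Both $\tilde p$ and $\bar p$ are mixtures over $w$, and $(x,z)\mapsto x^2/z$ is convex. So it suffices to bound the integral for fixed $w$. All laws are then Gaussian, and the integral equals

$$\Big(\frac{\|w\|^2+\eta^2}{\|w^\circ\|^2+\eta^2}\Big)^r\le(4s+1)^r,$$

where $w^\circ$ collects the weights on the unshared entries.

For (ii), extending the integral over $w$ to $\mathbb R^s$ gives $p_J(y)\le C\eta^{-(r-s)}/\mathrm{vol}(a_J)$. Let $\psi=\sum_kw_ka_{j_k}$ and $Y=\psi+\eta Z$. Then

$$E[p_J(y)^2]\le C\eta^{-(r-s)}\,\bar p(y)\,E[\mathrm{vol}(a_J)^{-1}\mid Y=y].$$

Given $w$, a rotation of $\mathbb R^s$ shows that $\mathrm{vol}(a_J)=\mathrm{vol}(\psi/\|w\|,g_2,\dots,g_s)$, where the $g_l$ are standard normal and independent of $(\psi,Y)$. This is $\|\psi\|/\|w\|$ times a product of independent chi variables with $r-1,\dots,r-s+1$ degrees of freedom. Each has at least two degrees of freedom, and hence a finite inverse moment.

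Given $w$ and $Y=y$, the vector $\psi$ is spherical normal with mean $ty$ for some $t\in[1/2,1]$. On the ball $\|\psi\|\le\|y\|/4$, its density is at most $C\|y\|^{-r}$, whatever its variance. Since $r\ge2$, it follows that $E[\|\psi\|^{-1}\mid w,Y=y]\le C/\|y\|$, which proves (ii). ■
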